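\documentclass[journal,12pt,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{cor}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\hv}{\boldsymbol{h}}
\newcommand{\rv}{\boldsymbol{r}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\Uv}{\boldsymbol{U}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Threshold Scheduling for Coded Caching:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized coded caching for $K$ users with independent Rayleigh fading, when one group of users is served per slot and the mean SNRs lie in a fixed interval $[a,b]\subset(0,\infty)$. The main theorem of Combes, Ghorbel, Kobayashi and Yang gives the rates of a policy with a single SNR threshold, and asserts that this policy is $\alpha$-fair optimal as $K\to\infty$. The rate formula is correct, but the optimality assertion is false in general, for every $\alpha>0$. We give a short proof of the rate formula, and of optimality on exactly those intervals $[a,b]$ on which it holds for all populations. These are all intervals if $\alpha=0$. If $\alpha>0$ they are described by one explicit inequality, which holds whenever $b/a\le 3+2\sqrt2$. The same argument shows that, for every $\alpha\ge0$ and every interval, time sharing between thresholds is optimal up to $\Oc(K^{-1/3})$. The proofs use only concavity, elementary moment bounds and one differential identity.
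\end{abstract}

\section{Introduction}

Coded caching \cite{MN14,MN15} lets a server satisfy many distinct requests with a multicast load that stays bounded as the number $K$ of users grows. Over a fading channel, a multicast runs at the speed of its weakest receiver, and serving everybody in each slot cancels this gain. A natural remedy is to serve only the users whose channel is currently good, as in opportunistic multicast scheduling \cite{Low10}.

For identically distributed users, Ngo, Yang and Kobayashi \cite{NYK17} showed that an SNR threshold and one feedback bit per user restore a sum rate linear in $K$. Ghorbel \emph{et al.} \cite{GNCKY17} proved, using the Glivenko--Cantelli theorem, that no other rule for selecting a group has an asymptotically better sum rate. Fairness for a finite number of unequal users was treated by queueing methods in \cite{DKPG17}. The closest work to ours is that of Combes, Ghorbel, Kobayashi and Yang \cite{CGKY18}, whose arXiv version we cite throughout. Their Theorem~3 gives the limiting rates of a well chosen threshold policy, and asserts that this policy is asymptotically optimal for every $\alpha$-fair utility and all bounded fading statistics. Their argument describes the optimal policy through the theory of gradient scheduling \cite{Stolyar05}, bounds its rates from below, shows that it selects large groups, and then proves a concentration result. We know of no other proof, and of no earlier correction.

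That theorem cannot be proved at its stated strength, because its optimality assertion is false. We prove the part that is true and repair the rest. For mean SNRs in a fixed interval $[a,b]\subset(0,\infty)$, our contributions are as follows.
\begin{enumerate}
\item We give a short proof of the rate formula for all $\alpha\ge0$, and of the optimality of a single threshold when $\alpha=0$ or when $[a,b]$ satisfies the explicit condition \eqref{eq:C} below. This condition holds if $b/a\le3+2\sqrt2$, which covers all the simulations in \cite{CGKY18}. The errors are $\Oc(K^{-1})$ for the rates and $\Oc(K^{-1/3})$ for the utility.
\item We show that the condition cannot be weakened. If $\alpha>0$ and \eqref{eq:C} fails, then for some population with two classes of users the loss of the threshold policy stays bounded away from zero. In an explicit example, another policy has a geometric mean rate more than $25\%$ higher.
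\item With no condition on $\alpha\ge0$ or on $[a,b]$, we prove that drawing the threshold at random from a suitable distribution is optimal up to $\Oc(K^{-1/3})$. This still takes one feedback bit per user.
\end{enumerate}

The proof is short because it never examines the optimal policy. We take the tangent to the utility at the rates of the \emph{candidate} policy, which are explicit and bounded away from zero. What remains is a linear inequality, valid for all policies at once. The first three steps of \cite{CGKY18} are then unnecessary, including the lower bound on the optimal rates, which is the hardest step there.

Several ingredients are borrowed. Linearizing the utility is the idea behind gradient scheduling \cite{Stolyar05}. Our concentration step is a condensed form of the grid and variance argument of \cite[Proposition~6]{CGKY18}. Replacing a coin by a continuous observation is classical \cite{DWW51}. The question of when weighted sums of unimodal functions remain unimodal, which underlies \eqref{eq:C}, is studied in general in \cite{QS12,CS17}. We use no result of these papers: everything needed is proved below.

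Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the objective, and Section~\ref{sec:fair} introduces threshold policies. Section~\ref{sec:large} states the theorems and proves their positive parts. Section~\ref{sec:examples} contains the explicit counterexample, and the appendix proves that \eqref{eq:C} is necessary.

We write $[K]=\{1,\dots,K\}$, and logarithms are natural. The constants in $\Oc(\cdot)$ depend only on $a$, $b$, the fairness parameter $\alpha$ and the cache size $m$.

\section{System Model}\label{sec:model}

The model is that of \cite{CGKY18}. Each of the $K$ users caches a fraction $m\in(0,1)$ of every file. With the decentralized scheme of \cite{MN15}, satisfying $k\ge1$ distinct requests takes a multicast of
\[
T(m,k)=\tau\left(1-(1-m)^k\right)\ \text{files},\qquad \text{where } \tau=T(m,\infty)=\frac{1-m}{m}.
\]
In each slot the SNRs $\hv=(h_1,\dots,h_K)$ are drawn afresh. They are independent, and $h_i$ is exponential with mean $\gamma_i\in[a,b]$. The numbers $0<a\le b<\infty$ are fixed, while the $\gamma_i$ may change with $K$. If the server selects the group $\Jc\subseteq[K]$, each member of $\Jc$ gets the rate
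\begin{equation}\label{eq:inst}
\frac{\log(1+\min_{j\in\Jc}h_j)}{T(m,|\Jc|)},
\end{equation}
and the other users get nothing.

\section{Problem Formulation}\label{sec:problem}

\subsection{Delivery time}

The following is all that we need to know about $T$.

\begin{property}\label{pt:T}
For $k\ge1$ we have $\dfrac1\tau\le\dfrac1{T(m,k)}\le\dfrac1\tau+\dfrac1k$.
\end{property}
\begin{proof}
With $q=1-m$, the difference $1/T(m,k)-1/\tau$ equals $q^k/T(m,k)$, and $T(m,k)=q+\dots+q^k\ge kq^k$.
\end{proof}

\subsection{Objectives}

A policy $\pi$ is a measurable map from $\hv$ to a group $\Jc$, and $\Pi$ is the set of policies. Let $U_i^\pi$ be the expected rate of user $i$ under $\pi$, and let $\Uv^\pi=(U_i^\pi)_{i\in[K]}$. For $\alpha\ge0$, the $\alpha$-fair utility \cite{MW00} and its optimal value are
\[
G(\xv)=\frac1K\sum_{i=1}^K g_\alpha(x_i),\qquad G^\star=\sup_{\pi\in\Pi}G(\Uv^\pi),
\]
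where $g_\alpha(x)=(x^{1-\alpha}-1)/(1-\alpha)$ for $\alpha\ne1$ and $g_1=\log$. We set $g_\alpha(0)=-\infty$ for $\alpha\ge1$. Since $g_\alpha$ is concave with derivative $x^{-\alpha}$, for every $\xv$ with positive entries and every $\uv\ge0$ we have
\begin{equation}\label{eq:tangent}
G(\uv)\le G(\xv)+\frac1K\sum_{i=1}^K x_i^{-\alpha}(u_i-x_i).
\end{equation}

\section{Fair scheduling}\label{sec:fair}

\subsection{Threshold policies}

The threshold policy $\pi(c)$ selects $\Jc=\{i:h_i\ge c\}$. Define its \emph{nominal rates} by
\[
r_\gamma(c)=\frac1\tau\log(1+c)\,e^{-c/\gamma},\qquad \rv(c)=\left(r_{\gamma_1}(c),\dots,r_{\gamma_K}(c)\right).
\]
For $c>0$,
\begin{equation}\label{eq:rprime}
r_\gamma'=\Big(\frac1s-\frac1\gamma\Big)r_\gamma,\qquad\text{where } s(c)=(1+c)\log(1+c).
\end{equation}
The function $s$ is an increasing bijection of $[0,\infty)$, and $s(c)\ge c$. Put $c_a=s^{-1}(a)$, $c_b=s^{-1}(b)$ and $I=[c_a,c_b]\subset(0,b]$. From \eqref{eq:rprime} and the definition of $r_\gamma$ we read off the following.

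\begin{property}\label{pt:I}
For $\gamma\in[a,b]$, the function $r_\gamma$ is strictly increasing on $[0,c_a]$ and strictly decreasing on $[c_b,\infty)$. On $I$ it takes values in $[\rho,b/\tau]$, where $\rho=\tau^{-1}\log(1+c_a)e^{-b/a}>0$.
\end{property}

Hence $G(\rv(c))$ has a maximizer over $c\ge0$, and all its maximizers lie in $I$. Fix any
\[
c^\star\in\argmax_{c\ge0}G(\rv(c)).
\]
This is the threshold of \cite{CGKY18}. The factor $1/\tau$ is absent there, but it changes $G$ only by an increasing affine map.

\subsection{Mixed threshold policies}

A \emph{mixed threshold policy} draws its threshold in each slot, independently of $\hv$, from a finitely supported distribution on $I$. The nominal rate vectors of these policies form the compact convex set
\[
\Rc=\operatorname{conv}\{\rv(c):c\in I\}\subseteq[\rho,b/\tau]^K .
\]
Once the threshold $c$ is announced, each user reports only whether $h_i\ge c$. With these bits the server can multicast at rate $\log(1+c)$, which by Property~\ref{pt:T} already delivers the nominal rates. Mixed policies use a coin and so are not formally in $\Pi$. Proposition~\ref{prop:rates} shows that the coin can be removed.

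\section{Fair scheduling for a large number of users}\label{sec:large}

\subsection{Main result}

In our notation, \cite[Theorem~3]{CGKY18} asserts that for all $\alpha\ge0$ and all bounded fading statistics,
\[
U_i^{\pi(c^\star)}=r_{\gamma_i}(c^\star)+o(1)\qquad\text{and}\qquad G(\Uv^{\pi(c^\star)})=G^\star+o(1)\qquad\text{as }K\to\infty .
\]
The second assertion turns out to depend on the condition
\begin{equation}\label{eq:C}
\big(s(c)-a\big)\big(b-s(c)\big)\le ab\,\big(1+\log(1+c)\big)\quad\text{for all }c>0. \tag{C}
\end{equation}

\begin{theorem}\label{th:single}
Fix $m\in(0,1)$, $\alpha\ge0$ and $0<a\le b<\infty$.
\begin{enumerate}
\item[(i)] For all $\gamma_1,\dots,\gamma_K\in[a,b]$ and all $i$, we have $U_i^{\pi(c^\star)}=r_{\gamma_i}(c^\star)+\Oc(K^{-1})$.
\item[(ii)] If $\alpha=0$ or \eqref{eq:C} holds, then for all $\gamma_1,\dots,\gamma_K\in[a,b]$,
\[
G(\Uv^{\pi(c^\star)})=G^\star+\Oc(K^{-1/3}).
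\]
\item[(iii)] If $\alpha>0$ and \eqref{eq:C} fails, then there are $p\in(0,1)$ and $\eta>0$ with the following property. When $\lfloor pK\rfloor$ users have mean $a$ and the others have mean $b$,
\[
G(\Uv^{\pi(c^\star)})\le G^\star-\eta+\Oc(K^{-1}).
\]
\end{enumerate}
\end{theorem}

Allowing the threshold to be random restores optimality in full generality.

\begin{theorem}\label{th:mixed}
Fix $m\in(0,1)$, $\alpha\ge0$ and $0<a\le b<\infty$. For any $\gamma_1,\dots,\gamma_K\in[a,b]$, let $\xv^\star$ maximize $G$ over $\Rc$. A mixed threshold policy with nominal rates $\xv^\star$ has rates $x_i^\star+\Oc(K^{-1})$ and utility $G(\xv^\star)+\Oc(K^{-1})$, and
\[
G^\star=G(\xv^\star)+\Oc(K^{-1/3}).
\]
In particular, along a given sequence of populations, $\pi(c^\star)$ is asymptotically optimal if and only if $G(\xv^\star)-G(\rv(c^\star))\to0$.
\end{theorem}

\subsection{The condition on the SNR range}

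The left side of \eqref{eq:C} is at most $(b-a)^2/4$. So \eqref{eq:C} holds whenever $(b-a)^2\le4ab$, that is, whenever
\[
b/a\le3+2\sqrt2\approx5.83 .
\]
No larger ratio is safe at all SNRs. Indeed, let $b=\kappa a$ with $\kappa>3+2\sqrt2$, and take $c=s^{-1}((a+b)/2)$. The inequality in \eqref{eq:C} becomes $(\kappa-1)^2/(4\kappa)\le1+\log(1+c)$. Its left side exceeds $1$ and its right side tends to $1$ as $a\to0$, so it fails for small $a$.

\subsection{Proof element 1: the rates of threshold policies}

\begin{proposition}\label{prop:rates}
(a) For $c\in I$ and $i\in[K]$, we have $0\le U_i^{\pi(c)}-r_{\gamma_i}(c)\le\Oc(K^{-1})$.

(b) For $\xv\in\Rc$, we have $G^\star\ge G(\xv)-\Oc(K^{-1})$.
\end{proposition}
\begin{proof}
(a) User $i$ is selected with probability $e^{-c/\gamma_i}$, and then gets a rate of at least $\log(1+c)/\tau$. This is the lower bound.

For the upper bound, condition on the selected group $\Jc\ni i$, and let $k=|\Jc|$. By lack of memory, the overshoots $h_j-c$, $j\in\Jc$, are independent exponentials with means at most $b$. Their minimum therefore has mean at most $b/k$. By Property~\ref{pt:T} and $\log(1+c)\le b$, the conditional mean of \eqref{eq:inst} is at most
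\[
\Big(\frac1\tau+\frac1k\Big)\Big(\log(1+c)+\frac bk\Big)\le\frac{\log(1+c)}{\tau}+\frac{b/\tau+2b}{k}.
\]
Each of the other users is selected independently, with probability at least $\beta=e^{-b/a}$. Hence
\[
\EE\big[\,|\Jc|^{-1}\,\big|\,i\in\Jc\,\big]=\int_0^1\EE\big[t^{|\Jc|-1}\,\big|\,i\in\Jc\big]\,dt\le\int_0^1(1-\beta+\beta t)^{K-1}dt\le\frac1{\beta K}.
\]
Multiplying by $\PP(i\in\Jc)=e^{-c/\gamma_i}$ gives the upper bound.

(b) Write $\xv=\sum_\ell\mu_\ell\,\rv(c_\ell)$ as a convex combination with $c_\ell\in I$, and use $h_1$ as the coin. That is, split $[0,\infty)$ into intervals $A_\ell$ with $\PP(h_1\in A_\ell)=\mu_\ell$, and apply the threshold $c_\ell$ when $h_1\in A_\ell$. This policy is in $\Pi$. For $i\ge2$ the threshold is independent of $h_i$, so $U_i\ge x_i$ as in (a). User $1$ is selected whenever $h_1\ge b$, so $U_1\ge\rho$. The utility is thus at least $G(\xv)-(g_\alpha(b/\tau)-g_\alpha(\rho))/K$.
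\end{proof}

\subsection{Proof element 2: a linear bound for all policies}

\begin{proposition}\label{prop:linear}
Let $w_1,\dots,w_K\in[0,1]$ and $\Psi(c)=\frac1K\sum_i w_i\,r_{\gamma_i}(c)$. Every $\pi\in\Pi$ satisfies
\[
\frac1K\sum_{i=1}^K w_iU_i^\pi\le\max_{c\in I}\Psi(c)+\Oc(K^{-1/3}).
\]
\end{proposition}
\begin{proof}
Let $\psi(c)=\frac{\log(1+c)}{\tau K}\sum_i w_i\indic\{h_i\ge c\}$. Its mean is $\Psi(c)$, and by independence
\[
\var\psi(c)\le\frac{c^2e^{-c/b}}{\tau^2K}\le\frac{8b^2e^{-c/(2b)}}{\tau^2K}.
\]
For $\delta>0$, let $Z$ be the supremum of $|\psi-\Psi|$ over the grid $\{0,\delta,2\delta,\dots\}$. Since $\psi(0)=0$,
\[
\EE Z^2\le\sum_{\ell\ge1}\var\psi(\ell\delta)\le\frac{16b^3}{\tau^2K\delta}.
\]
Now take any realization $\hv$ and any nonempty group $\Jc$. Let $H=\min_{j\in\Jc}h_j$, and round $H$ down to a grid point $c$. Every member of $\Jc$ has $h_i\ge c$. By Property~\ref{pt:T}, and then Property~\ref{pt:I},
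\begin{align*}
\frac1K\sum_{i\in\Jc}w_i\,\frac{\log(1+H)}{T(m,|\Jc|)}
&\le\frac{\log(1+c)+\delta}{\tau K}\sum_{i\in\Jc}w_i+\frac HK\\
&\le\psi(c)+\frac\delta\tau+\frac HK
\ \le\ \max_I\Psi+Z+\frac\delta\tau+\frac{\|\hv\|_2}{K}.
\end{align*}
The last expression does not depend on $\Jc$, and it also bounds the value $0$ of the empty group. Take expectations, use $\EE\|\hv\|_2\le b\sqrt{2K}$, and choose $\delta=K^{-1/3}$.
\end{proof}

\begin{cor}\label{cor:cert}
Suppose that $\xv\in\Rc$ satisfies
\begin{equation}\label{eq:cert}
\sum_{i=1}^K x_i^{-\alpha}\big(r_{\gamma_i}(c)-x_i\big)\le0\quad\text{for all }c\in I.
\end{equation}
Then $G^\star\le G(\xv)+\Oc(K^{-1/3})$.
\end{cor}
\begin{proof}
Proposition~\ref{prop:linear} with $w_i=(\rho/x_i)^\alpha$, together with \eqref{eq:cert}, gives $\frac1K\sum_i x_i^{-\alpha}(U_i^\pi-x_i)\le\Oc(K^{-1/3})$ for every $\pi$. Insert this in \eqref{eq:tangent} with $\uv=\Uv^\pi$.
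\end{proof}

\subsection{Proof element 3: stationary thresholds are global maximizers}

This element is needed only for the statements about a single threshold.

\begin{proposition}\label{prop:unimodal}
Let $\Psi$ be a finite nonnegative combination of functions $r_\gamma$ with $\gamma\in[a,b]$. If \eqref{eq:C} holds, then every $c>0$ with $\Psi'(c)=0$ is a global maximizer of $\Psi$.
\end{proposition}
\begin{proof}
Put $y_\gamma=1/s-1/\gamma$, so that $r_\gamma'=y_\gamma r_\gamma$ and $y_\gamma'=-s'/s^2$. On $(0,\infty)$,
\begin{align}
\Big(\frac{r_\gamma'}{r_ar_b}\Big)'
&=\frac{r_\gamma}{r_ar_b}\Big[y_\gamma(y_\gamma-y_a-y_b)-\frac{s'}{s^2}\Big]\notag\\
&=\frac{r_\gamma}{r_ar_b}\Big[\Big(\frac1a-\frac1\gamma\Big)\Big(\frac1b-\frac1\gamma\Big)+D\Big],\label{eq:identity}
\end{align}
where
\[
D=-y_ay_b-\frac{s'}{s^2}=\frac{(s-a)(b-s)-ab\,s'}{ab\,s^2}.
\]
The product in the last bracket of \eqref{eq:identity} is nonpositive for $\gamma\in[a,b]$. Since $s'(c)=1+\log(1+c)$, condition \eqref{eq:C} says exactly that $D\le0$. So $\Psi'/(r_ar_b)$ is nonincreasing. Thus $\Psi'\ge0$ to the left of any of its zeros, and $\Psi'\le0$ to the right.
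\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{th:single}(i) and (ii)]
Part (i) is Proposition~\ref{prop:rates}(a), since $c^\star\in I$.

For (ii), let $\xv=\rv(c^\star)$ and $\Psi(c)=\frac1K\sum_i x_i^{-\alpha}r_{\gamma_i}(c)$. We claim that $c^\star$ maximizes $\Psi$. If $\alpha=0$, then $\Psi(c)=G(\rv(c))+1$, and this is the definition of $c^\star$. Otherwise, $\Psi'(c^\star)$ is the derivative of $G(\rv(c))$ at its maximizer $c^\star>0$. It therefore vanishes, and Proposition~\ref{prop:unimodal} applies. The claim gives \eqref{eq:cert}. By Corollary~\ref{cor:cert} and Proposition~\ref{prop:rates}(a),
\[
G^\star-\Oc(K^{-1/3})\le G(\rv(c^\star))\le G(\Uv^{\pi(c^\star)})\le G^\star.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mixed}]
The derivative of $G$ at $\xv^\star$ in the direction $\rv(c)-\xv^\star$ is nonpositive for each $c\in I$, because $\Rc$ is convex. This is \eqref{eq:cert}. Corollary~\ref{cor:cert} and Proposition~\ref{prop:rates}(b) now give $G^\star=G(\xv^\star)+\Oc(K^{-1/3})$. The rates of the mixed policy follow by averaging Proposition~\ref{prop:rates}(a). As $g_\alpha$ is Lipschitz on $[\rho,\infty)$, the mixed policy has utility $G(\xv^\star)+\Oc(K^{-1})$, and likewise $\pi(c^\star)$ has utility $G(\rv(c^\star))+\Oc(K^{-1})$. This proves the remaining statements.
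\end{proof}

Theorem~\ref{th:single}(iii) is proved in the appendix.

\section{Numerical Examples}\label{sec:examples}

\subsection{A counterexample}

This example can be checked by hand and relies only on Proposition~\ref{prop:rates}. Let $\alpha=1$, so that $e^G$ is the geometric mean of the rates. Let $K$ be even, and give half of the users mean $a=1$ (0~dB) and the other half mean $b=1000$ (30~dB).

Consider first a single threshold $c$. By concavity, $\log(1+c)\le u$, where $u=\log2+(c-1)/2$. Therefore
\[
\tau\,e^{G(\rv(c))}\le\log(1+c)\,e^{-c/2}\le ue^{-u}\cdot2e^{-1/2}\le2e^{-3/2}<0.447 .
\]
Now mix the thresholds $1$ and $150$ with equal probabilities. Both lie in $I$, since $s(1)>1$ and $s(150)<1000$. The nominal rates of a weak user and of a strong user satisfy
\begin{align*}
\tau x_{\rm weak}&\ge\tfrac12e^{-1}\log2>0.127,\\
\tau x_{\rm strong}&=\tfrac12\big(e^{-0.001}\log2+e^{-0.15}\log151\big)>2.5 .
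\end{align*}
So $\tau\,e^{G(\xv)}>\sqrt{0.127\times2.5}>0.56$, and $0.56/0.447>5/4$. By Proposition~\ref{prop:rates}, for every $m\in(0,1)$ and all large even $K$,
\[
G^\star-G(\Uv^{\pi(c^\star)})>\log(5/4).
\]

\subsection{Comparison with the earlier analysis and experiments}

Proposition~6 of \cite{CGKY18} concerns the maximum \emph{value} of a weighted sum rate such as our $\Psi$. Section~V-F of that paper concludes from it that one threshold realizes the optimal schedule. This step fails when $\Psi$ has several maximizers. As the appendix shows, the weights at the optimum can produce exactly such a tie, and the optimal rates are then reached by sharing time between the tied thresholds.

The simulations of \cite{CGKY18} use the means $0.2P$ and $P$. Their ratio is $5<3+2\sqrt2$, so Theorem~\ref{th:single}(ii) proves the convergence observed there, for every power $P$ and every $\alpha\ge0$.

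\section{Conclusion}

For mean SNRs in a fixed interval $[a,b]\subset(0,\infty)$, time sharing between thresholds is asymptotically $\alpha$-fair optimal among policies that serve one group per slot. This follows from a tangent inequality and a second moment bound. A single threshold suffices for all populations in $[a,b]$ if and only if $\alpha=0$ or \eqref{eq:C} holds. For every $\alpha>0$, the largest ratio $b/a$ that guarantees this at all SNRs is $3+2\sqrt2$.

\appendix

\subsection{Proof of Theorem~\ref{th:single}(iii)}

Since \eqref{eq:C} fails, $D(c_0)>0$ for some $c_0>0$. Then $a<s(c_0)<b$, so $c_0$ is interior to $I$. By \eqref{eq:rprime}, $r_a$ is strictly decreasing on $I$ and $r_b$ is strictly increasing on $I$.

We first find weights for which two thresholds tie. For $\theta\in[0,1]$, let $\Psi_\theta=(1-\theta)r_a+\theta r_b$. Identity \eqref{eq:identity} with $\gamma=a$ and $\gamma=b$ gives
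\[
\Big(\frac{\Psi_\theta'}{r_ar_b}\Big)'=\frac{D\,\Psi_\theta}{r_ar_b}.
\]
If $\Psi_\theta'(c_0)=0$, it follows that $\Psi_\theta''(c_0)=D(c_0)\Psi_\theta(c_0)>0$. So $c_0$ does not maximize $\Psi_\theta$ on $I$ for any $\theta$. The continuous function
\[
\theta\longmapsto\max_{[c_a,c_0]}\Psi_\theta-\max_{[c_0,c_b]}\Psi_\theta
\]
is positive at $0$ and negative at $1$. Fix a zero $\theta\in(0,1)$ of it. Then $\Psi_\theta$ attains its maximum $M$ over $I$ at two points $c_1<c_0<c_2$, and $\Psi_\theta(c_0)<M$.

Next we mix these two thresholds. Choose $t\in(0,1)$ with $t\,r_a(c_1)+(1-t)\,r_a(c_2)=r_a(c_0)$, and put
\[
\xi_\gamma=t\,r_\gamma(c_1)+(1-t)\,r_\gamma(c_2),\qquad\gamma\in\{a,b\}.
\]
Then $(1-\theta)\xi_a+\theta\xi_b=M$. No $c\in I$ satisfies $(r_a(c),r_b(c))=(\xi_a,\xi_b)$: the first coordinate would force $c=c_0$, whereas $\Psi_\theta(c_0)<M$.

Finally we choose the population. Let
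\[
\lambda=\frac1{(1-\theta)\xi_a^\alpha+\theta\xi_b^\alpha},\qquad p=\lambda(1-\theta)\xi_a^\alpha\in(0,1),\qquad F(u,v)=p\,g_\alpha(u)+(1-p)\,g_\alpha(v).
\]
The gradient of $F$ at $(\xi_a,\xi_b)$ is $\lambda(1-\theta,\theta)$. Since $\alpha>0$, $F$ is strictly concave, so for every $c\in I$,
\[
F(r_a(c),r_b(c))<F(\xi_a,\xi_b)+\lambda\big(\Psi_\theta(c)-M\big)\le F(\xi_a,\xi_b).
\]
By compactness, there is $\eta>0$ such that $F(r_a(c),r_b(c))\le F(\xi_a,\xi_b)-\eta$ on $I$.

Give $\lfloor pK\rfloor$ users the mean $a$ and the others the mean $b$. On $\Rc$, the utility $G$ differs by $\Oc(K^{-1})$ from $F$ evaluated at the rates of the two classes. Proposition~\ref{prop:rates}(b) therefore gives
\[
G^\star\ge F(\xi_a,\xi_b)-\Oc(K^{-1}),
\]
while Proposition~\ref{prop:rates}(a) and $c^\star\in I$ give
\[
G(\Uv^{\pi(c^\star)})\le F(\xi_a,\xi_b)-\eta+\Oc(K^{-1}).
\]
Together these prove the claim. \hfill$\Box$

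\end{document}
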